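# Consistency of Bregman Confidence Sets in Generic Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman confidence sets of Chowdhury, Saux, Maillard and Gopalan test each candidate parameter with a conjugate prior centred at that candidate. They have time-uniform coverage. We ask whether they also shrink to the true parameter, and show that they need not. For the Gamma family with unknown shape and scale they are unbounded for every sample, no tuning of the prior helps, and the associated change-point test never raises an alarm. We give a necessary and sufficient condition for locally uniform shrinkage in every dimension. In dimension one it becomes a zero-one law governed by the variance function. We also show that discarding the remote part of the set can drive coverage to zero. Clipping the centre of the prior restores consistency in every steep family at the same confidence level.

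## 1 Introduction

A confidence sequence should contain the true parameter at all times, and it should close in on that parameter as data accumulate. The method of mixtures (Robbins, 1970; Lai, 1976) obtains the first property from a martingale. In its classical form one prior serves for all candidates. The confidence sets are then level sets of the likelihood, and in an exponential family the second property follows from concavity.

Chowdhury et al. (2023) let the prior move with the candidate. Their construction adapts to the local geometry of the family and gives explicit formulas in many models. Its sets are defined implicitly, however, and are no longer level sets of the likelihood. The large-sample expansion in that paper is carried out for a fixed candidate. It shows that each wrong candidate is eventually rejected, but it does not control all wrong candidates at once.

In this work we determine when the sets shrink. The main obstruction is that the prior acts as $c$ fictitious observations located at the candidate's mean. If that mean is huge and is produced by very rare events, the fictitious observations outweigh any real sample. The mixture then compares the candidate only with alternatives that fit the data no better.

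**Outline and contributions.** Section 2 recalls the construction. Section 3.1 gives the exact criterion (Theorem 3), a growth condition that rules out every non-regular family (Theorem 4), and the zero-one law in dimension one (Theorem 5). Section 3.2 treats classical families, including the Gamma family (Theorem 7), and Section 3.3 outlines the proof. Section 4 shows that the remote part of the set cannot simply be dropped, and gives a repair. Section 5 draws the consequence for change detection. Complete proofs are in the appendices.

## 2 Exponential Families and Bregman Confidence Sets

**Exponential families.** Let $p_\theta(z)=h(z)\exp(\langle\theta,F(z)\rangle-\mathcal L(\theta))$ with $F$ valued in $\mathbb R^d$. Let $\Theta\neq\emptyset$ be the interior of the domain of $\mathcal L$. Throughout, the family is minimal and *steep*, meaning that $|\nabla\mathcal L|\to\infty$ at the boundary of $\Theta$. *Regular* families, for which the domain is open, are steep.

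Under these assumptions, $\nabla\mathcal L$ is a diffeomorphism from $\Theta$ onto the interior $\mathcal M$ of the convex hull of the support of $F$ (Barndorff-Nielsen, 1978, Chapter 9). We index the family by its mean $\mu\in\mathcal M$ and write $\theta_\mu$, $\mathbb P_\mu$, $\mathbb E_\mu$. Boundedness always refers to this parametrization.

The Bregman divergence from $\theta_\mu$ is
$$\psi_\mu(\lambda)=\mathcal L(\theta_\mu+\lambda)-\mathcal L(\theta_\mu)-\langle\lambda,\mu\rangle=\log\mathbb E_\mu e^{\langle\lambda,F-\mu\rangle}.$$
It is convex and nonnegative, vanishes at $0$, and has compact sublevel sets. The Kullback–Leibler divergence of $\mathbb P_x$ from $\mathbb P_\mu$ is
$$\mathrm{kl}(x,\mu)=\mathcal L^\star(x)+\mathcal L(\theta_\mu)-\langle\theta_\mu,x\rangle=\max_\lambda\,\{\langle\lambda,x-\mu\rangle-\psi_\mu(\lambda)\}.\tag{1}$$

**Bregman confidence sets.** Fix $c>0$ and $\delta\in(0,1)$. Let $\pi_\nu$ be the conjugate prior with density proportional to $e^{-c\psi_\nu(\theta-\theta_\nu)}$ (Diaconis and Ylvisaker, 1979). For $n\ge1$ observations with empirical mean $x=\frac1n\sum_tF(X_t)\in\overline{\mathcal M}$, put
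$$W^\nu_{n,c}(x,\mu)=\int e^{n[\langle\theta-\theta_\mu,x\rangle-\mathcal L(\theta)+\mathcal L(\theta_\mu)]}\,\pi_\nu(d\theta).$$
This is a nonnegative martingale of mean one under $\mathbb P_\mu$. The choice $\nu=\mu$ gives
$$W_{n,c}(x,\mu)=\frac{\int e^{n\langle\lambda,x-\mu\rangle-(n+c)\psi_\mu(\lambda)}d\lambda}{\int e^{-c\psi_\mu(\lambda)}d\lambda},\qquad \mathcal C_n(x)=\{\mu\in\mathcal M: W_{n,c}(x,\mu)\le1/\delta\}.$$
Chowdhury et al. (2023) show that $\log W_{n,c}$ equals their Bregman deviation minus their Bregman information gain. Thus $\mathcal C_n(x)$ is their set $\Theta_{n,c}(\delta)$, written in mean coordinates. It contains $x$ whenever $x\in\mathcal M$.

**Lemma 1 (Elementary properties).** *Let $A\subset\mathcal M$ be compact.*

1. *If $y$ lies on the segment $[x,\mu]\subset\mathcal M$, then $\mathrm{kl}(x,\mu)\ge \mathrm{kl}(x,y)+\mathrm{kl}(y,\mu)$.*
2. *There is $C$ such that $|\theta_\mu|+\mathrm{kl}(x',\mu)\le C(1+\mathrm{kl}(x,\mu))$ for all $x,x'\in A$ and $\mu\in\mathcal M$.*
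3. *If $\psi_\mu(\lambda)\le1$, then $\mathbb E_\mu|\langle\lambda,F-\mu\rangle|\le2$.*

By item 1 and compactness, for each $r>0$ the divergence $\mathrm{kl}(x,\mu)$ is bounded away from zero over $x\in A$ and $|\mu-x|\ge r$.

## 3 Consistency of Bregman Confidence Sets

### 3.1 A generic criterion

The criterion uses two quantities, neither of which involves an integral over the parameter.

**Definition 2 (Separation and reach).** For $x\in\overline{\mathcal M}$, $\mu\in\mathcal M$ and $\varepsilon\in(0,1)$, let
$$\Delta_\varepsilon(x,\mu)=\mathrm{kl}\big(x+\varepsilon(\mu-x),\,\mu\big),\qquad N(x,\mu)=\max\{\langle\lambda,\mu-x\rangle:\psi_\mu(\lambda)\le1\}.$$

The separation $\Delta_\varepsilon$ is the cost of moving the mean most of the way from $\mu$ to $x$. It is nonincreasing in $\varepsilon$. The reach $N$ measures how far the unit Bregman ball of the candidate extends away from the data.

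**Theorem 3 (Main result: criterion for consistency).** *Let $A\subset\mathcal M$ be compact, and consider the condition*
$$\exists\,\varepsilon\in(0,1):\quad \Delta_\varepsilon(x,\mu)\ge\varepsilon\log\big(2+N(x,\mu)\big)\quad\text{for all }x\in A,\ \mu\in\mathcal M,\ |\mu|\ge1/\varepsilon.\tag{C}$$

*(a) Suppose that (C) holds. For all $c,\delta$ there is $C$ such that, for all large $n$ and all $x\in A$, the set $\mathcal C_n(x)$ is compact and convex, and*
$$\mathcal C_n(x)\subset\Big\{\mu: n\,\mathrm{kl}(x,\mu)\le\frac d2\log n+C\Big\}.\tag{2}$$

*(b) Suppose that (C) fails. There are $x_j\in A$ and $|\mu_j|\to\infty$ such that $\limsup_jW_{n,c}(x_j,\mu_j)\le1$ for all $n,c$. In particular, $\bigcup_{x\in A}\mathcal C_n(x)$ is unbounded for all $n,c,\delta$.*

So if the sets are bounded uniformly over $A$ for a single choice of $(n,c,\delta)$, they shrink at rate $\sqrt{\log n/n}$ for every $c$ and $\delta$. When $A$ is a neighbourhood of the true mean, (a) and the law of large numbers give almost sure consistency.

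The logarithm in (C) accounts for the information gain. It is redundant for $d=1$ (Appendix A.5), but not for $d=2$ (Appendix B.4).

**A growth condition.** Define
$$\kappa(x)=\liminf_{|\mu|\to\infty}\frac{\mathrm{kl}(x,\mu)}{\log|\mu|}.$$
Here and below, such a limit is $+\infty$ if $\mathcal M$ is bounded. By Lemma 1(2), $\kappa$ vanishes either everywhere on $\mathcal M$ or nowhere.

**Theorem 4 (Boundedness forces logarithmic growth).** *If $x\in\mathcal M$ and $\mathcal C_n(x)$ is bounded, then for all $b\in(0,c)$,*
$$\log\frac1\delta\le\kappa(x)\,(n+b)\log\Big(1+\frac nb\Big)+d\log\frac c{c-b}.$$
*If $\kappa=0$, then $\mathcal C_n(x)$ is unbounded for all $n,c,\delta$ and all $x\in\mathcal M$. This is the case in every steep family that is not regular.*

**Dimension one.** Call a sequence with $|\mu_j|\to\infty$ a *ghost* if
$$\limsup_jW_{n,c}(x,\mu_j)\le1\qquad\text{for all }n,\ c\text{ and }x\in\overline{\mathcal M}.$$
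Every finite intersection of Bregman confidence sets contains a tail of each ghost, whatever the data. In particular, running intersections do not remove it.

For $d=1$, let $V(\mu)$ be the variance of $F$ under $\mathbb P_\mu$, and set
$$I(R)=\liminf_{|\mu|\to\infty}\int_\mu^{R\mu}\frac{m\,dm}{V(m)},\qquad\rho=\sup_{R>1}\frac{I(R)}{\log R}.$$

**Theorem 5 (Zero-one law).** *For $d=1$, the following are equivalent.*

1. *Condition (C) holds for every compact $A\subset\mathcal M$.*
2. *The set $\mathcal C_n(x)$ is bounded for at least one choice of $n,c,\delta$ and $x\in\overline{\mathcal M}$.*
3. *The family has no ghost.*
4. *For some $\eta>0$, we have $\mathbb P_\mu(F/\mu>\eta)\ge\eta$ whenever $|\mu|\ge1/\eta$.*
5. *$\rho>0$.*

*If $0<\rho<\infty$, then as $n\to\infty$, uniformly in $x$,*
$$\liminf_{|\mu|\to\infty}\log W_{n,c}(x,\mu)=(\rho+o(1))\,n\log n.\tag{3}$$

The sets are therefore consistent if $V(\mu)=O(\mu^2)$. They are always unbounded if $V(\mu)/\mu^2\to\infty$ at an infinite end of $\mathcal M$. For $0<\rho<\infty$ and $\delta\to0$, the first bounded set appears at time $(1+o(1))\log(1/\delta)/(\rho\log\log(1/\delta))$, whatever the data.

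**Comparison with prior work.** The coverage theorem of Chowdhury et al. (2023) is unaffected by these results. Candidate-dependent mixtures also appear in Howard et al. (2021). For bounded observations, Waudby-Smith and Ramdas (2024) and Orabona (2026) give candidate-dependent bets whose confidence sets are intervals. Condition (C) is vacuous in that setting. Clerico et al. (2025) use the Bregman information gain with a fixed prior, where the present question does not arise.

The closest phenomenon we know is the *information inconsistency* of conjugate Bayes factors in normal models (Liang et al., 2008; Mulder et al., 2021). There, the evidence against a remote null saturates at a level that grows with $n$, as in (3). Along a ghost, the level is at most one for every $n$. The use of rare events to move a mean goes back to Bahadur and Savage (1956). Unlike in their setting or that of Gleser and Hwang (1987), unboundedness here is not forced by the model, as Theorem 10 shows.

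### 3.2 Specification to classical families

**Corollary 6 (Bounded statistic or bounded skewness).** *Condition (C) holds for every compact $A$ if $F$ is bounded. It also holds if the skewness of $\langle u,F\rangle$ under $\mathbb P_\mu$ is bounded uniformly in $u\ne0$ and $\mu$.*

Quadratic polynomials of Gaussian vectors have uniformly bounded skewness, and so do log-concave variables. Together with Theorem 5, this shows that the sets shrink for all the families worked out by Chowdhury et al. (2023), taking the continuous prior in the chi-square case.

**Gamma with unknown shape and scale.** Those families include the Gamma laws with known shape and the Gamma laws with known scale. The conclusion changes when both are unknown. Here $F(z)=(\log z,z)$. Let $\mu_k$ be the mean parameter of the Gamma law with shape $k$ and rate $\beta_k=\exp(\Gamma'(k)/\Gamma(k))$.

**Theorem 7 (The Gamma family).**

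*(a) As $k\downarrow0$, the candidates $\mu_k$ form a ghost.*

*(b) Fix $n$ and $x\in\mathcal M$. As $k\downarrow0$, the mixture likelihood ratio against $\mu_k$ is at most $1+o(1)$, uniformly over all priors whose density is a nonincreasing function of $\psi_{\mu_k}(\theta-\theta_{\mu_k})$.*

By (a), the lower confidence bound on the shape is always $0$, and the upper confidence bound on $\mathbb EX$ is always $+\infty$. By (b), it does not help to mix over $c$, or to choose $c$ as a function of the candidate or even of the data.

| Family | Reason | Bregman sets |
|---|---|---|
| Bernoulli, multinomial, von Mises–Fisher | bounded $F$ | shrink |
| Gaussian, unknown mean and covariance | bounded skewness | shrink |
| Gamma, known scale | log-concave $F$ | shrink |
| Poisson, Pareto; Gamma or Weibull, known shape | $V=O(\mu^2)$ | shrink |
| Logarithmic series | $V\sim\mu^2\log\mu$ | ghost |
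| Borel; inverse Gaussian, known shape | $V\asymp\mu^3$ | ghost |
| Inverse Gaussian, two parameters | not regular | unbounded |
| Gamma, two parameters | Theorem 7 | ghost |

### 3.3 Proof sketch: Theorem 3

The Bregman deviation is
$$D_{n,c}=(n+c)\,\Delta_{c/(n+c)}(x,\mu)=\max_\lambda\{n\langle\lambda,x-\mu\rangle-(n+c)\psi_\mu(\lambda)\}.$$
The main step is to replace Laplace's approximation with estimates that hold uniformly in the candidate.

**Proposition 8 (Two-sided bounds on the mixture).** *There is $C=C(d,c)$ such that for every family, all $n,x,\mu$ and all $b\in(0,c)$,*
$$\log W_{n,c}\le D_{n,b}+d\log\frac c{c-b},\tag{4}$$
$$\log W_{n,c}\le D_{n,c/2}-\log(1+N)+C,\tag{5}$$
$$\log W_{n,c}\ge D_{n,c}-d\log\big(n(2+N)(1+D_{n,c})\big)-C.\tag{6}$$

Under (C), inequality (6) rejects all remote candidates at once. Candidates with bounded mean are handled by a lower bound on the prior density. If (C) fails, remote candidates survive by (4) when $N$ stays bounded, and by (5) when $N\to\infty$.

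## 4 Restoring Consistency

In every family, the part of $\mathcal C_n(x)$ inside a fixed ball shrinks to $x$ (Appendix A.3). An unbounded set is therefore disconnected for large $n$. It is tempting to keep only the connected component $\mathcal C_n^\circ$ that contains the empirical mean, which is what a local root search returns. This can destroy the guarantee.

**Proposition 9 (The central component is not valid).** *In the inverse Gaussian family with unit shape, for all $c$ and $\delta$,*
$$\lim_{\mu\to\infty}\mathbb P_\mu\big(\forall n:\ \mu\in\mathcal C_n^\circ\big)=0.$$

A valid remedy is to stop the prior from following the candidate to infinity. Fix $\mu_\circ\in\mathcal M$ and $R>0$ before seeing the data. Let $\Pi$ be the radial projection onto the closed ball $\mathbb B$ with centre $\mu_\circ$ and radius $R$. Define
$$\widetilde{\mathcal C}_n(x)=\{\mu\in\mathcal M: W_{n,c}^{\Pi(\mu)}(x,\mu)\le1/\delta\}.$$
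No new integral is needed, since $W^\nu_{n,c}(x,\mu)$ is $W_{n,c}(x,\nu)$ times the likelihood ratio of $\nu$ to $\mu$.

**Theorem 10 (Clipped Bregman sets).** *In every steep family, the sets $\widetilde{\mathcal C}_n$ have time-uniform coverage $1-\delta$ and coincide with $\mathcal C_n$ inside $\mathbb B$. For every compact $A\subset\mathcal M$, they satisfy (2) for all large $n$ and all $x\in A$.*

## 5 Application: Change Detection in Exponential Families

The regularized generalized likelihood ratio test of Chowdhury et al. (2023, Section 5) stops at time $t$ if, for some $s<t$, two Bregman sets are disjoint. One is built from $X_1,\dots,X_s$ and the other from $X_{s+1},\dots,X_t$. Both use error levels smaller than one.

**Corollary 11 (Zero power).** *If the family has a ghost, the test never stops, whatever the observations. This applies to the two-parameter Gamma family, the logarithmic series, and the inverse Gaussian family with known shape.*

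Indeed, both sets contain a tail of the ghost, so they intersect. With clipped sets, (2) shows that for fixed error levels, two sufficiently long samples from different members give disjoint sets.

## 6 Conclusion

Centring the prior at the candidate preserves coverage but can cost consistency, and condition (C) says exactly when. In dimension one, and for all the families in the table, our results also settle the almost sure behaviour. In higher dimension, Theorem 3 characterizes shrinkage uniformly over a compact set of empirical means. When (C) fails only because of exceptional values of $x$, we have not determined how often a random sample meets them.

## Appendix A. Proofs of the Generic Results

The constant $C$ may change from line to line. It never depends on $n$ or on the candidate.

We use the following fact twice. If a linear functional ranges over an interval of length $w$ on a convex body in $\mathbb R^d$, its density under the uniform law is at most $d/w$. Indeed, the body contains the two cones that join any slice to points where the functional is extremal.

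### A.1 Proof of Lemma 1

For item 1, the difference of the two sides is $\langle\theta_y-\theta_\mu,x-y\rangle$. If $y\neq\mu$, this is a nonnegative multiple of $\langle\theta_y-\theta_\mu,y-\mu\rangle\ge0$.

For item 2, choose $r>0$ such that the closed $r$-neighbourhood of $A$ lies in $\mathcal M$. If $\theta_\mu\ne0$, then (1) gives
$$0\le \mathrm{kl}(x+r\theta_\mu/|\theta_\mu|,\mu)\le \mathrm{kl}(x,\mu)-r|\theta_\mu|+C.$$
It also gives $\mathrm{kl}(x',\mu)\le \mathrm{kl}(x,\mu)+C(1+|\theta_\mu|)$.

For item 3, the variable $U=\langle\lambda,F-\mu\rangle$ is centred, so $\mathbb E|U|=2\,\mathbb EU_+\le2\,\mathbb Ee^{U-1}\le2$. ∎

### A.2 Proof of Proposition 8

Write $\psi=\psi_\mu$, $u(\lambda)=n\langle\lambda,x-\mu\rangle$, $f=u-(n+c)\psi$ and $K_t=\{\psi\le t\}$. By convexity, $K_t\subset tK_1$ for $t\ge1$. Integrating over level sets gives
$$e^{-c}|K_1|\le\int e^{-c\psi}\le(1+d!\,c^{-d})|K_1|.\tag{7}$$

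**Step 1. Proof of (4).** Let $s=(c-b)/c$. Since $\psi(s\lambda)\le s\psi(\lambda)$,
$$f(\lambda)\le D_{n,b}-(c-b)\psi(\lambda)\le D_{n,b}-c\psi(s\lambda).$$
Exponentiate and integrate.

**Step 2. Proof of (5).** By (4) we may assume $N\ge1$. With $D'=D_{n,c/2}$, we have $f\le\min(D',u)-c\psi/2$.

Let $t\ge1$. On $K_t$ we have $u\le D'+(n+c)t$, and the range of $u$ contains $[-nN,0]$. The density bound gives
$$\int_{K_t}e^{\min(D',u)}\le\frac{d|K_t|}{nN}\int_{-\infty}^{D'+(n+c)t}e^{\min(D',v)}dv\le\frac{d(2+c)\,t^{d+1}|K_1|\,e^{D'}}N.$$
Multiply by $e^{-c(t-1)/2}$ and sum over $t=1,2,\dots$. This gives $\int e^f\le C|K_1|e^{D'}/N$, and (7) concludes.

**Step 3. Proof of (6).** Let $\lambda^*$ maximize $f$, and put $D=D_{n,c}$ and $s=1/(D+nN+n+c)\le1$. On $K_1$ we have $f\ge-nN-n-c$. By concavity, $f\ge D-1$ on $(1-s)\lambda^*+sK_1$. Hence $\int e^f\ge e^{D-1}s^d|K_1|$. Now use (7) and $1/s\le(1+c)\,n(2+N)(1+D)$. ∎

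### A.3 Proof of Theorems 3 and 10

**Step 1. Priors with bounded centre.** We claim that for each $R'>0$ there is $C$ such that, for all $x\in A$ and $\mu,\nu\in\mathcal M$ with $|\nu|\le R'$,
$$\log W^\nu_{n,c}(x,\mu)\ge n\,\mathrm{kl}(x,\mu)-\frac d2\log n-C(1+|\theta_\nu|).\tag{8}$$

Fix $\mu_*\in\mathcal M$. By minimality there is $r$ such that the law of $F$, restricted to $\{|F|\le r\}$, is not carried by a hyperplane. Hence, for all $\lambda\in\mathbb R^d$ and $a\in\mathbb R$,
$$\mathbb E_{\mu_*}\big[|\langle\lambda,F\rangle-a|\,;\,|F|\le r\big]\ge|\lambda|/C.$$
On $\{|F|\le r\}$,
$$\log\frac{d\mathbb P_\nu}{d\mathbb P_{\mu_*}}=\langle\theta_\nu-\theta_{\mu_*},F-\nu\rangle+\mathrm{kl}(\nu,\mu_*)\ge-C(1+|\theta_\nu|).$$
By Lemma 1(3), the set $\{\psi_\nu\le1\}$ therefore lies in a ball of radius $e^{C(1+|\theta_\nu|)}$. By (7), the normalizing constant of $\pi_\nu$ is at most $e^{C(1+|\theta_\nu|)}$.

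Let $U\subset\Theta$ be a compact neighbourhood of $\{\theta_x:x\in A\}$. For $\theta\in U$,
$$\psi_\nu(\theta-\theta_\nu)\le\langle\theta-\theta_\nu,\nabla\mathcal L(\theta)-\nu\rangle\le C(1+|\theta_\nu|).$$
So $\pi_\nu$ has density at least $e^{-C(1+|\theta_\nu|)}$ on $U$.

The integrand defining $W^\nu_{n,c}$ equals $\exp(n\,\mathrm{kl}(x,\mu)-n\psi_x(\theta-\theta_x))$. Moreover $\psi_x(\lambda)\le C|\lambda|^2$ for small $\lambda$, uniformly over $x\in A$. Integrating over a ball around $\theta_x$ of radius proportional to $n^{-1/2}$ proves (8).

**Step 2. Bounded candidates.** Take $\nu=\mu$ with $|\mu|\le R'$. By Lemma 1(2), inequality (8) becomes
$$\log W^\nu_{n,c}(x,\mu)\ge(n-C)\,\mathrm{kl}(x,\mu)-\frac d2\log n-C.\tag{9}$$
Thus the part of $\mathcal C_n(x)$ in $\{|\mu|\le R'\}$ satisfies (2) for large $n$.

**Step 3. Proof of Theorem 10.** The centre $\nu=\Pi(\mu)$ is bounded and lies on $[\mu_\circ,\mu]$. Lemma 1, applied to $A\cup\{\mu_\circ\}$, gives
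$$|\theta_\nu|\le C(1+\mathrm{kl}(\mu_\circ,\nu))\le C(1+\mathrm{kl}(\mu_\circ,\mu))\le C(1+\mathrm{kl}(x,\mu)).$$
So (9) holds for every $\mu$, which proves (2). Coverage follows from Ville's inequality. The sets agree inside $\mathbb B$ because $\Pi$ is the identity there.

**Step 4. Proof of Theorem 3(a).** Let $|\mu|\ge1/\varepsilon$ and $n\ge c/\varepsilon$. By (C),
$$D:=D_{n,c}\ge n\varepsilon\log(2+N)\ge n\varepsilon\log2.$$
By (6),
$$\log W_{n,c}\ge\Big(1-\frac d{n\varepsilon}\Big)D-d\log(1+D)-d\log n-C.$$
This tends to infinity with $n$, uniformly in $x$ and $\mu$. Step 2 with $R'=1/\varepsilon$ then gives (2).

For convexity, write
$$\log W_{n,c}(x,\mu)=n\,\mathrm{kl}(x,\mu)+\log\!\int e^{-n\psi_x(\theta-\theta_x)+c\langle\theta,\mu\rangle-c\mathcal L(\theta)}d\theta-\log\!\int e^{c\langle\theta,\mu\rangle-c\mathcal L(\theta)}d\theta.$$
The second term is convex in $\mu$. The third is smooth and does not depend on $n$. The Hessian of $\mathrm{kl}(x,\cdot)$ at $x$ is $\nabla^2\mathcal L^\star(x)\succ0$. Hence there is $r>0$ such that, for large $n$ and all $x\in A$, the sum is convex and continuous on $\{|\mu-x|\le r\}\subset\mathcal M$. By (2), this ball eventually contains $\mathcal C_n(x)$, which is therefore compact and convex.

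**Step 5. Proof of Theorem 3(b).** For $j\ge2$, let $(x_j,\mu_j)$ violate (C) with $\varepsilon=1/j$, and put $N_j=N(x_j,\mu_j)$. For fixed $n,b$ and large $j$, monotonicity of $\Delta_\varepsilon$ gives
$$D_{n,b}(x_j,\mu_j)\le\frac{n+b}j\log(2+N_j).$$
Along a subsequence where $N_j\to\infty$, inequality (5) gives $W_{n,c}\to0$. Along a subsequence where $N_j$ is bounded, (4) gives $\limsup W_{n,c}\le(c/(c-b))^d$, and we let $b\downarrow0$. Every subsequence has a further subsequence of one of these two kinds. ∎

### A.4 Proof of Theorem 4

Let $\varepsilon=b/(n+b)$ and
$$\eta=\frac1{n+b}\Big(\log\frac1\delta-d\log\frac c{c-b}\Big).$$
We may assume $\eta>0$. Choose $r$ such that every $\mu$ with $|\mu-x|\ge r$ lies outside $\mathcal C_n(x)$. For such $\mu$, inequality (4) gives $\Delta_\varepsilon(x,\mu)\ge\eta$. By Lemma 1(1),
$$\mathrm{kl}(x,\mu)\ge \mathrm{kl}\big(x,x+\varepsilon(\mu-x)\big)+\eta.$$
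This step can be applied at least $\log(|\mu-x|/r)/\log(1/\varepsilon)$ times. Hence $\kappa(x)\ge\eta/\log(1/\varepsilon)$, which is the stated inequality. If $\kappa=0$, letting $b\downarrow0$ contradicts $\delta<1$.

In a non-regular family, $\mathcal L$ is finite at some boundary point of $\Theta$. Along the segment from $\theta_x$ to that point, $\mathrm{kl}(x,\mu)$ stays bounded by convexity, while $|\mu|\to\infty$ by steepness. So $\kappa=0$. ∎

### A.5 Proof of Theorem 5

Item 1 implies item 2 by Theorem 3, and item 2 implies item 3 by definition. Below we treat $\mu\to+\infty$. The other end follows on replacing $F$ by $-F$.

**Step 1. Item 3 implies item 4.** If item 4 fails, there are $\mu_j\to\infty$ and $\eta_j\to0$ with $\mathbb P_{\mu_j}(F>\eta_j\mu_j)<\eta_j$. Fix $x$ and $\varepsilon$. For large $j$, the point $y_j=x+\varepsilon(\mu_j-x)$ lies in $[\eta_j\mu_j,\mu_j]$. Chernoff's inequality gives
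$$1-\eta_j\le\mathbb P_{\mu_j}(F\le y_j)\le e^{-\Delta_\varepsilon(x,\mu_j)}.$$
So $\Delta_\varepsilon(x,\mu_j)\to0$ for all $x,\varepsilon$. By (4), letting $b\downarrow0$ after $j\to\infty$, the sequence is a ghost.

**Step 2. Item 4 implies item 1.** We may assume $\eta\le1/2$. Put $\varepsilon_0=\eta^2/4$ and $y=x+\varepsilon_0(\mu-x)$, with $x$ in a bounded set and $\mu$ large. The family is stochastically increasing, so $\mathbb E_yF_-$ stays bounded. Hence $\mathbb E_yF_+\le y+C\le\eta^2\mu/2$.

Markov's inequality gives $\mathbb P_y(F>\eta\mu)\le\eta/2$. By item 4 and Pinsker's inequality,
$$\Delta_{\varepsilon_0}(x,\mu)\ge\eta^2/2.\tag{10}$$

Markov's inequality also gives $\mathbb P_y(F\le\mu/2)\ge1/2$. With $q=\mathbb P_\mu(F\le\mu/2)$, data processing yields $\Delta_{\varepsilon_0}\ge\frac12\log(1/q)-\log2$.

If $\lambda>0$ and $\psi_\mu(\lambda)\le1$, then $\lambda q\mu/2\le2$ by Lemma 1(3). Since $0<\mu-x\le2\mu$, we get $N\le8/q$. Therefore
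$$\log(2+N)\le2\Delta_{\varepsilon_0}(x,\mu)+\log40.\tag{11}$$
Together, (10) and (11) imply (C).

**Step 3. The variance function.** We have $\mathrm{kl}(y,\mu)=\int_y^\mu(m-y)\,dm/V(m)$. For large $\mu$, the point $y=x+\varepsilon(\mu-x)$ lies between $\varepsilon\mu/2$ and $2\varepsilon\mu$. Hence, for $B>1$ and $2B\varepsilon<1$,
$$\Big(1-\frac1B\Big)I\Big(\frac1{2B\varepsilon}\Big)\le\liminf_{|\mu|\to\infty}\Delta_\varepsilon(x,\mu)\le I\Big(\frac2\varepsilon\Big).$$
By Steps 1 and 2, item 4 holds exactly when the middle term is positive for some $\varepsilon$. This proves its equivalence with item 5.

Finally, $I$ is nondecreasing and $I(RR')\ge I(R)+I(R')$. Fekete's lemma gives $I(R)/\log R\to\rho$ as $R\to\infty$. For $0<\rho<\infty$, the middle term is thus $(\rho+o(1))\log(1/\varepsilon)$, uniformly in $x$. It follows that, for each fixed $b$,
$$\liminf_{|\mu|\to\infty}D_{n,b}=(\rho+o(1))\,n\log n.$$
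The upper bound in (3) now follows from (4). The lower bound follows from (6) and (11), since $\Delta_{\varepsilon_0}\le D_{n,c}/n$ for large $n$. ∎

## Appendix B. Specification to Illustrative Families

### B.1 Proof of Corollary 6

If $F$ is bounded, (C) is vacuous for small $\varepsilon$.

Suppose that the absolute skewness is at most $2B$, with $B>0$. This says that $B^2\mathcal L$ is self-concordant. Let $s$ be the norm of $\lambda$ defined by $\nabla^2\mathcal L(\theta_\mu)$, and let $\sigma$ be the dual norm of $x-\mu$. Integration along lines (Nesterov, 2004, Theorems 4.1.7 and 4.1.8) gives
$$\psi_\mu(\lambda)\ge\frac{Bs-\log(1+Bs)}{B^2},\qquad \psi_\mu(\lambda)\le s^2\ \text{ if }Bs\le\tfrac12.$$
In the second bound, steepness ensures that the segment stays in $\Theta$.

The first bound gives $N\le C\sigma$. With (1), it also gives $\mathrm{kl}(x,\mu)\le\sigma^2$ when $B\sigma\le1/2$. Since $\mathrm{kl}(x,\mu)$ is bounded away from zero for $x\in A$ and remote $\mu$, we have $\sigma\ge\sigma_0>0$ there.

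Use the second bound in (1) with $s=\min(\sigma_0/4,1/(2B))$. This gives
$$\Delta_{1/2}\ge s\sigma/2-s^2\ge s\sigma/4\ge\log(2+N)/C,$$
which implies (C). ∎

### B.2 Proof of Theorem 7

For shape $s$ and rate $\beta$, the natural parameter is $(s,-\beta)$ and $\mathcal L=\log\Gamma(s)-s\log\beta$. The choice of $\beta_k$ gives $\mu_k=(0,m_k)$ with $m_k=k/\beta_k$. Let $L_k$ be the value of $\mathcal L$ at the candidate. As $k\downarrow0$,
$$\log(1/\beta_k)=1/k+O(1),\qquad\log m_k\sim1/k,\qquad L_k=\log(1/k)+1+o(1).$$
For an alternative $(s,\beta)$, the Bregman divergence and the log-likelihood ratio per observation are
$$\psi=\mathcal L-L_k+\beta m_k-k,\qquad\ell=(s-k)x_1-(\beta-\beta_k)x_2-\mathcal L+L_k.$$
Put $r_k=e^{1/\sqrt k}$.

**Step 1. Nearby alternatives fit no better.** We have
$$e^{\mathcal L}\ge\int_1^2z^{s-1}e^{-\beta z}dz\ge e^{-2\beta-1}.$$
On $\{\psi\le r_k\}$ it follows that $\beta(m_k-2)\le r_k+L_k+2$. Hence $\log(1/\beta)\ge T_k$ there, for some $T_k\sim1/k$.

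Using $\Gamma(s)\ge e^{-s}/s$ and $x_2\ge0$, we obtain, uniformly on this set,
$$\ell\le\log s-s(T_k-x_1-1)+L_k+o(1)\le L_k-1-\log(T_k-x_1-1)+o(1)=o(1).$$
Thus $\eta_k:=\sup\{\ell:\psi\le r_k\}$, which is nonnegative, tends to zero.

**Step 2. Proof of (a).** The function $\ell$ is concave, $\psi$ is convex, and both vanish at the candidate. Contracting towards the candidate shows that $\ell\le\eta_k\max(1,\psi)$ everywhere. Once $n\eta_k\le b$,
$$D_{n,b}=\max(n\ell-b\psi)\le n\eta_k.$$
Apply (4), let $k\downarrow0$, and then let $b\downarrow0$.

**Step 3. Proof of (b).** Every prior in the statement is a mixture of uniform laws on the convex bodies $\{\psi\le r\}$. It therefore suffices to bound the average of $e^{n\ell}$ over each of them. For $r\le r_k$, the average is at most $e^{n\eta_k}$.

Let $r>r_k$. By (1), $\ell\le \mathrm{kl}(x,\mu_k)=\log(1/k)+O(1)$ everywhere. By Lemma 1(2), $\ell\ge0$ forces $s\le C\log(1/k)$.

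For small $k$, the body contains both $(k,\beta_k)$ and $(\sqrt{r_k},\beta_k)$. Indeed, at the second point $\psi\le s\log s+2s/k\le r_k$. The density of $s$ under the uniform law is therefore at most $C/\sqrt{r_k}$. The average of $e^{n\ell}$ is then at most
$$1+(C/k)^n\,\frac{C\log(1/k)}{\sqrt{r_k}}=1+o(1).\qquad∎$$

### B.3 Proof of Proposition 9

With $a=1/\mu$, the density is $h(z)e^{a-a^2z/2}$, where $h(z)=(2\pi z^3)^{-1/2}e^{-1/(2z)}$ is the Lévy density. In the variable $a>0$, the prior centred at $a_1$ has density proportional to $a\exp(-c(a-a_1)^2/(2a_1))$.

**Step 1. A rejected point to the right of the empirical mean.** Let $S_n=X_1+\dots+X_n$. For $q>0$, put
$$G_n=\{S_n\le n^2/q\},\qquad\nu_n=n^2/(cq^2).$$
Take $a_1=1/\nu_n$ and substitute $a=qu/n$. The prior density of $u>0$ is proportional to $u\,e^{-(u-cq/n)^2/2}$. On $G_n$, the log-likelihood ratio satisfies
$$n(a-a_1)-(a^2-a_1^2)S_n/2\ge q(u-u^2/2)-cq^2/n.$$
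So on $G_n$, the mixture $W_{n,c}(S_n/n,\nu_n)$ is bounded below by a deterministic quantity that converges to
$$\int_0^\infty u\,e^{-u^2/2}e^{q(u-u^2/2)}du.$$
Fix $q$ so large that this integral exceeds $1/\delta$. There is $n_0$ such that for $n\ge n_0$, on $G_n$, the point $\nu_n$ is rejected and $S_n/n<\nu_n$. Then $\mathcal C^\circ_n\subset(0,\nu_n)$.

**Step 2. The event occurs.** For observations drawn from $h$, the variable $S_n/n^2$ has density $h$. So $G_n$ has a positive probability that does not depend on $n$, and it occurs infinitely often with positive probability. By the Hewitt–Savage law, that probability is one.

Given $\eta>0$, choose $T$ such that $\bigcup_{n_0\le n\le T}G_n$ has probability at least $1-\eta$ under $h$. By Scheffé's lemma, it has probability at least $1-2\eta$ under $\mathbb P_\mu$ for all large $\mu$. If also $\mu>\nu_T$, then on this event some $\mathcal C_n^\circ$ misses $\mu$. ∎

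### B.4 The logarithm in (C) cannot be dropped

Let $F$ be the identity on $\mathbb R^2$. Take as base measure Lebesgue measure on $(0,\infty)\times\{0\}$ plus unit atoms at $(0,\pm1)$. Each member of the family mixes an exponential law with two atoms of masses $p_\pm$. The partition function is at least $\mu_1$, so $p_+p_-\le\mu_1^{-2}$. Let $A=\{1\}\times[0,1/8]$.

We first check that $\Delta_{1/100}$ is bounded away from zero for $x\in A$ and large $\mu_1$. Put $y=x+(\mu-x)/100$. If $|\mu_2|\ge1/4$, apply Pinsker's inequality to the bounded variable $F_2$. Otherwise $p_++p_-\le1/2$, so $\mathbb P_\mu(F_1\ge\mu_1)\ge1/(2e)$. Markov's inequality gives $\mathbb P_y(F_1\ge\mu_1)\le1/50$, and Pinsker's inequality applies again.

Now take $x=(1,1/j)$ with $j\ge8$, and $p_+=e^{-j}$. Choose $\mu_1\ge j$ so large that $p_-\le p_+e^{-1/p_+}$. The vector $\lambda=(0,-1/(2p_+))$ satisfies
$$\psi_\mu(\lambda)\le\log(1+p_+)+1/2\le1.$$
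Hence $N\ge(e^j/j-1)/2\to\infty$.

For fixed $\varepsilon$, the separation $\Delta_\varepsilon$ is at most the divergence from $\mathbb P_\mu$ of any law with mean $y=x+\varepsilon(\mu-x)$. Choose the law that has mass $y_2\le1/j$ at $(0,1)$ and is otherwise exponential. Its divergence is at most $jy_2+O_\varepsilon(1)$, which is bounded in $j$. So (C) fails, although the separation stays bounded away from zero. ∎
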